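# Second-Order Necessary Conditions without Strong Stationarity for Mathematical Programs with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Lv and Zhao proved a strong second-order necessary condition for mathematical programs with switching constraints (MPSC) at strongly stationary minimizers, and asked what holds under Mordukhovich (M-) stationarity. We introduce a first-order condition, the balanced rank condition, which compares the branches of the problem. Together with an Abadie-type assumption, it makes the Hessian of the Lagrangian nonnegative on the whole critical cone for every M-multiplier. It is also necessary if this conclusion is to survive rescalings of the constraints and changes of the objective that keep the critical cones. The general form of our theorem contains the earlier one. Without the balanced rank condition, we bound sharply the number of negative Hessian eigenvalues on each branch. Finally, we use exact penalization to obtain M-multipliers that are valid on entire branch cones.

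**Keywords** Switching constraints · Second-order necessary conditions · M-stationarity · Constraint qualifications · Rado's theorem · Exact penalty

**Mathematics Subject Classification** 90C30 · 90C33 · 90C46

## 1 Introduction

A switching constraint requires that at least one of two functions vanish. Such constraints model switched controls and either-or decisions [2,3]. Near a feasible point, an MPSC splits into finitely many nonlinear programs, called branches. A strong (S-) multiplier is a Karush–Kuhn–Tucker (KKT) multiplier of all branches at once, while an M-multiplier is a KKT multiplier of at least one. Minimizers have M-multipliers under very weak assumptions, but they may lack S-multipliers even for affine data [2].

In nonlinear programming, every multiplier satisfies the strong second-order necessary condition under relaxed constant rank [9] or under Abadie-type assumptions [8]. Weaker rank conditions were recently found by Andreani, Haeser, da Rosa and Silveira [10].

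For disjunctive problems, the results we know on the full critical cone are of two kinds. The first kind concerns S-multipliers; see Guo, Lin and Ye [5], Mehlitz [4], and Chen, Liu, Lv and Zhao [1, Theorem 5.1]. The second kind needs only metric subregularity, but chooses an M-multiplier separately for each critical direction; see Gfrerer [6] and Xiao and Ye [7]. The concluding section of [1] asks for second-order conditions with M-stationarity in place of S-stationarity.

The difficulty is that a multiplier of one branch has no evident connection with the critical directions of another. We establish this connection by means of Rado's theorem on independent transversals. Our main results are the following.

- Under a balanced rank condition and an Abadie-type condition, **every M-multiplier satisfies the second-order inequality on the whole critical cone** (Theorem 5.1). If no inequality constraint is active, the standard no nonzero abnormal multiplier constraint qualification alone suffices. The general form of the theorem contains [1, Theorem 5.1].
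- The balanced rank condition is necessary as well as sufficient, in the sense of Theorem 5.2. When it fails, $2^l$ multipliers may be needed for $l$ switching constraints.
- A multiplier of a branch of maximal rank controls the Hessian on all other branches, with a sharp bound on the number of negative eigenvalues (Theorem 5.3).
- The constraint qualification of [1] alone does not give even the weak second-order condition for an M-multiplier. It does when the penalty of [1] is exact (Theorem 6.1).

Section 2 fixes notation, and Section 3 introduces the assumptions. Section 4 relates M-multipliers to critical directions. Section 5 proves the second-order conditions, Section 6 treats exact penalization, and Section 7 concludes.

## 2 Preliminaries

We consider the problem
$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad G_k(x)H_k(x)=0\ \ (k=1,\dots,l), \tag{MPSC}
$$
with twice continuously differentiable data on $\mathbb R^n$. Fix a point $\bar x$ of its feasible set $\mathcal F$. We write $T_Z$ for the tangent (contingent) cone to a set $Z$ at $\bar x$.

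Let $\mathcal I_g$ index the active inequalities, and let $\mathcal I_{GH}=\{k: G_k(\bar x)=H_k(\bar x)=0\}$. List the constraint functions that vanish at $\bar x$ as $c_i$, $i\in\mathcal A$. The label set $\mathcal A$ is the disjoint union of

- the set $\mathcal I_g$;
- a set $\mathcal E$, labelling the components of $h$ and the vanishing factor of each switching constraint with $k\notin\mathcal I_{GH}$;
- pairs $P_k$, $k\in\mathcal I_{GH}$, whose two *partner* labels stand for $G_k$ and $H_k$.

Put $a_i=\nabla c_i(\bar x)$. For $J\subseteq\mathcal A$ and $y\in\mathbb R^{\mathcal A}$, define
$$
S(J)=\operatorname{span}\{a_i:i\in J\},\qquad Z(J)=\{x:c_i(x)=0,\ i\in J\},
$$
$$
\ell(x,y)=f(x)+\sum_{i\in\mathcal A}y_ic_i(x),\qquad Q_y(d)=d^\top\nabla^2_{xx}\ell(\bar x,y)d .
$$
We say that $J$ has *constant rank* if the rank of $\{\nabla c_i(x)\}_{i\in J}$ is constant near $\bar x$. In that case the constant rank theorem gives $T_{Z(J)}=S(J)^\perp$.

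For $K\subseteq\mathcal I_{GH}$, let $P_K=\bigcup_{k\in K}P_k$. Let $\mathcal P(K)$ consist of the sets $\alpha\subseteq P_K$ containing exactly one label of each $P_k$, $k\in K$. Thus $\mathcal P(\emptyset)=\{\emptyset\}$. The elements of $\mathcal P:=\mathcal P(\mathcal I_{GH})$ are the *branches*. To $\alpha\in\mathcal P(K)$ we attach the nonlinear program
$$
\min f(x)\quad\text{s.t.}\quad c_i(x)\le0\ (i\in\mathcal I_g),\quad c_i(x)=0\ (i\in\mathcal E\cup\alpha).
$$
Its feasible set is $\mathcal F_\alpha$. Its linearization cone, critical cone and multiplier set are
$$
\begin{aligned}
\mathcal L_\alpha&=\{d: a_i^\top d\le0\ (i\in\mathcal I_g),\ a_i^\top d=0\ (i\in\mathcal E\cup\alpha)\},\\
\mathcal C_\alpha&=\{d\in\mathcal L_\alpha:\nabla f(\bar x)^\top d\le0\},\\
\Lambda_\alpha&=\{y:\nabla_x\ell(\bar x,y)=0,\ y_i\ge0\ (i\in\mathcal I_g),\ \operatorname{supp}y\subseteq\mathcal I_g\cup\mathcal E\cup\alpha\}.
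\end{aligned}
$$
If $\alpha\subseteq\beta$, then $\mathcal C_\beta\subseteq\mathcal C_\alpha$ and $\Lambda_\alpha\subseteq\Lambda_\beta$.

Near $\bar x$ we have $\mathcal F=\bigcup_{\beta\in\mathcal P}\mathcal F_\beta$. The critical cone and the critical subspace of (MPSC) used in [1] are
$$
\mathcal C=\bigcup_{\beta\in\mathcal P}\mathcal C_\beta,\qquad \widetilde{\mathcal C}=S(\mathcal A)^\perp .
$$
Put $\Lambda(K)=\bigcup_{\alpha\in\mathcal P(K)}\Lambda_\alpha$. Then $\Lambda(\emptyset)$ is the set of S-multipliers and $\Lambda(\mathcal I_{GH})$ is the set of M-multipliers. Finally, let
$$
I_\alpha=\{i\in\mathcal I_g: a_i^\top d=0\text{ for all }d\in\mathcal C_\alpha\},\qquad J_\alpha=I_\alpha\cup\mathcal E\cup\alpha .
$$

The next two lemmas are standard.

**Lemma 2.1.** *Let $\alpha\in\mathcal P(K)$.*

(i) *$\Lambda_\alpha\neq\emptyset$ if and only if $\nabla f(\bar x)^\top d=0$ for all $d\in\mathcal C_\alpha$.*

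(ii) *The vectors $d\in\mathcal C_\alpha$ with $a_i^\top d<0$ for all $i\in\mathcal I_g\setminus I_\alpha$ are dense in $\mathcal C_\alpha$.*

(iii) *Suppose $\Lambda_\alpha\ne\emptyset$. Then every $y\in\Lambda_\alpha$ is supported in $J_\alpha$, and some $y\in\Lambda_\alpha$ is positive on $I_\alpha$. Moreover, $\mathcal C_\alpha=\mathcal L_\alpha\cap S(J_\alpha)^\perp$ and $\operatorname{span}\mathcal C_\alpha=S(J_\alpha)^\perp$.*

*Proof.* Part (i) is Farkas' lemma. For (ii), choose for each $i\in\mathcal I_g\setminus I_\alpha$ a vector $d^i\in\mathcal C_\alpha$ with $a_i^\top d^i<0$, and add a small positive multiple of $\sum_i d^i$ to a given vector of $\mathcal C_\alpha$.

For (iii), let $y\in\Lambda_\alpha$. On $\mathcal L_\alpha$ we have $\nabla f(\bar x)^\top d=-\sum_{i\in\mathcal I_g}y_ia_i^\top d$, and hence
$$
\mathcal C_\alpha=\{d\in\mathcal L_\alpha: a_i^\top d=0\text{ whenever }i\in\mathcal I_g,\ y_i>0\}. \tag{1}
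$$
This gives the claim on supports and the formula for $\mathcal C_\alpha$. The span then follows from (ii). The linear program $\min\{\nabla f(\bar x)^\top d:d\in\mathcal L_\alpha\}$ has primal and dual solution sets $\mathcal C_\alpha$ and $\Lambda_\alpha$. By the Goldman–Tucker theorem [13], some optimal pair satisfies $y_i-a_i^\top d>0$ for all $i\in\mathcal I_g$. This $y$ is positive on $I_\alpha$. ∎

**Lemma 2.2.** *Let $\varphi$ be twice continuously differentiable, with $\nabla\varphi(\bar x)=0$ and $\varphi\ge\varphi(\bar x)$ on a set $Z$ near $\bar x$. Then $d^\top\nabla^2\varphi(\bar x)d\ge0$ for all $d\in T_Z$.*

*Proof.* Take $t_s\downarrow0$ and $d^s\to d$ with $\bar x+t_sd^s\in Z$. Expand $\varphi$ to second order, divide by $t_s^2$ and pass to the limit. ∎

We also use the defect form of Rado's theorem, applied in the quotient space $\mathbb R^n/N$.

**Lemma 2.3** (Rado [11], Perfect [12]). *For every subspace $N\subseteq\mathbb R^n$ and every $K\subseteq\mathcal I_{GH}$,*
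$$
\max_{\alpha\in\mathcal P(K)}\dim\big(N+S(\alpha)\big)=\min_{R\subseteq K}\Big\{\dim\big(N+S(P_R)\big)+|K\setminus R|\Big\}.
$$

## 3 Constraint qualifications of (MPSC)

We recall three conditions from [1,2] in the present notation.

- *MPSC-RCRCQ* (relaxed constant rank): every $J$ with $\mathcal E\subseteq J\subseteq\mathcal A$ has constant rank.
- *MPSC-NNAMCQ* (no nonzero abnormal multiplier): if $\sum_iy_ia_i=0$, $y_i\ge0$ on $\mathcal I_g$, and $y$ has at most one nonzero entry in each pair, then $y=0$.
- *MPSC-SSOCQ* (strong second-order constraint qualification): for each nonzero $d\in\bigcup_{\beta\in\mathcal P}\mathcal L_\beta$ there is a twice differentiable arc $\xi:[0,\delta)\to\mathcal F$ with $\xi(0)=\bar x$ and $\xi'_+(0)=d$, along which $c_i\equiv0$ for all $i\in\mathcal I_g$ with $a_i^\top d=0$.

Our two assumptions depend on a set $K\subseteq\mathcal I_{GH}$, which specifies the pairs allowed to carry nonzero multipliers. They involve $f$ only through the critical cones. For $\beta\in\mathcal P$, let $\mathcal T_\beta=T_{\mathcal F_\beta\cap Z(J_\beta)}$.

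**Definition 3.1.** The *critical Abadie condition* CAC$(K)$ holds at $\bar x$ if
$$
\bigcup_{\beta\in\mathcal P,\ \beta\supseteq\alpha}\mathcal C_\beta\ \subseteq\bigcup_{\beta\in\mathcal P,\ \beta\supseteq\alpha}\mathcal T_\beta\qquad\text{for every }\alpha\in\mathcal P(K).
$$
We call CAC$(\mathcal I_{GH})$ *piecewise CAC*. It says that $\mathcal C_\beta\subseteq\mathcal T_\beta$ for every branch.

This adapts to (MPSC) the Abadie-type assumption of Andreani, Behling, Haeser and Silva [8]. Clearly CAC$(K)$ implies CAC$(\emptyset)$. The following condition is the new ingredient.

**Definition 3.2.** The *balanced rank condition* BRC$(K)$ holds at $\bar x$ if

(a) the set $I_\alpha$ is the same for all $\alpha\in\mathcal P(K)$, and

(b) the function $\alpha\mapsto\dim S(J_\alpha)$ is *affine* on $\mathcal P(K)$, that is, of the form $\omega_0+\sum_{i\in\alpha}\omega_i$ with real constants $\omega_0,\omega_i$.

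We write *BRC* for BRC$(\mathcal I_{GH})$.

Only gradients at $\bar x$ enter this definition. Part (b) holds in particular when all the ranks are equal, and BRC$(\emptyset)$ always holds.

**Lemma 3.1.**

(i) *MPSC-SSOCQ implies CAC$(\emptyset)$.*

(ii) *If $J_\beta$ has constant rank, then $\mathcal C_\beta\subseteq\mathcal T_\beta$. In particular, MPSC-RCRCQ implies piecewise CAC.*

(iii) *Let $\bar x$ be a local minimizer satisfying CAC$(\emptyset)$. Then, for every branch $\beta$, we have $\Lambda_\beta\ne\emptyset$, and $Q_y\ge0$ on $\mathcal T_\beta$ for all $y\in\Lambda_\beta$.*

*Proof.* (i) Let $d\in\mathcal C\setminus\{0\}$, with arc $\xi$. There are a branch $\beta$ and $t_s\downarrow0$ such that $\xi(t_s)\in\mathcal F_\beta$. Then $d\in\mathcal L_\beta$, so $d\in\mathcal C_\beta$ and $a_i^\top d=0$ for $i\in I_\beta$. Hence $\xi(t_s)\in Z(J_\beta)$, and $d\in\mathcal T_\beta$.

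(ii) Let $d\in\mathcal C_\beta$ be as in Lemma 2.1(ii). Since $d\in S(J_\beta)^\perp$, there are $t_s\downarrow 0$ and $d^s\to d$ with $\bar x+t_sd^s\in Z(J_\beta)$. For large $s$ these points satisfy the remaining active inequalities strictly. So $d\in\mathcal T_\beta$, and the claim follows because $\mathcal T_\beta$ is closed.

(iii) We have $\mathcal C\subseteq T_{\mathcal F}$, so $\nabla f(\bar x)^\top d=0$ on $\mathcal C$. Lemma 2.1(i) gives $\Lambda_\beta\neq\emptyset$. For $y\in\Lambda_\beta$, Lemma 2.1(iii) shows that $\ell(\cdot,y)=f$ on $Z(J_\beta)$. Now apply Lemma 2.2 to $\ell(\cdot,y)$ on $\mathcal F_\beta\cap Z(J_\beta)$. ∎

**Remark 3.1.** (i) The proof of Lemma 3.1(i), applied to one branch at a time, shows that piecewise CAC holds if every branch satisfies the arc condition. This covers the Reformulated-McCormick condition on each branch, and hence the Strong C-CRSC condition of [10], which implies it.

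(ii) Corollary 5.1 of [1] also lists piecewise constant rank of the subspace component as sufficient for the strong second-order condition. That case is incorrect. Minimize $x_2$ subject to $-x_2\le0$, $-x_2-x_1^2\le0$ and $x_3x_4=0$. At the minimizer $0$, both branches satisfy the Mangasarian–Fromovitz condition, and therefore that rank condition. Yet one S-multiplier gives $\ell=-x_1^2$, and the first unit vector $e_1$ is critical.

## 4 Relations between M-multipliers and critical directions of (MPSC)

We begin with two lemmas of linear algebra. Fix a subspace $N$ and a set $K\subseteq\mathcal I_{GH}$. For $\alpha\in\mathcal P(K)$ put
$$
S_\alpha=N+S(\alpha),\qquad r_\alpha=\dim S_\alpha,\qquad \bar r=\max_{\alpha\in\mathcal P(K)} r_\alpha .
$$

**Lemma 4.1.** *Let $U=\bigcap\{S_\alpha:r_\alpha=\bar r\}$. There is $R\subseteq K$ such that $U=N+S(P_R)$ and $\bar r=\dim U+|K\setminus R|$. Moreover, whenever $r_\alpha=\bar r$, we have $N+S(\alpha\cap P_R)=U$, and the vectors $a_i$, $i\in\alpha\setminus P_R$, are linearly independent modulo $U$.*

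*Proof.* Write $U_R=N+S(P_R)$. By Lemma 2.3, $\dim U_R+|K\setminus R|\ge\bar r$ for all $R\subseteq K$. Call $R$ *tight* if equality holds.

Let $v\in U$. Adjoining $v$ leaves $S_\alpha$ unchanged if $r_\alpha=\bar r$, and raises the dimension by at most one otherwise. Hence $\max_\alpha\dim(S_\alpha+\mathbb Rv)=\bar r$. Lemma 2.3, applied to $N+\mathbb Rv$, gives a set $R$ with
$$
\dim(U_R+\mathbb Rv)+|K\setminus R|=\bar r .
$$
This forces $R$ to be tight and $v\in U_R$. Thus the real vector space $U$ is covered by the finitely many subspaces $U_R$ with $R$ tight. It therefore lies in one of them, and we fix that $R$.

If $r_\alpha=\bar r$, then
$$
\bar r\le\dim\big(N+S(\alpha\cap P_R)\big)+|K\setminus R|\le\dim U_R+|K\setminus R|=\bar r .
$$
So $N+S(\alpha\cap P_R)=U_R$, and the remaining vectors of $\alpha$ are independent modulo $U_R$. In particular, $U_R\subseteq S_\alpha$ for all such $\alpha$. Hence $U_R=U$. ∎

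**Lemma 4.2.** *Let $W=\bigcap_{\alpha\in\mathcal P(K)}S_\alpha$ and $X=\{i\in P_K:a_i\in W\}$. The function $\alpha\mapsto r_\alpha$ is affine if and only if, for every $\alpha\in\mathcal P(K)$, the vectors $a_i$, $i\in\alpha\setminus X$, are linearly independent modulo $W$.*

*Proof.* Since $N\subseteq W\subseteq S_\alpha$, we have
$$
r_\alpha\le\dim W+|\alpha\setminus X|, \tag{2}
$$
with equality exactly when the stated independence holds. The right side is affine, which proves the "if" part.

Suppose that $r_\alpha$ is affine. Exchanging a given label for its partner then changes the rank by an amount in $\{-1,0,1\}$ that does not depend on the other labels. Let $D$ be the set of $k\in K$ for which this amount is nonzero. For $k\in D$ write $P_k=\{k^-,k^+\}$, where $k^+$ gives the larger rank. Put $D^\pm=\{k^\pm:k\in D\}$.

Let $k^+\in\alpha$, and let $\alpha'$ result from exchanging $k^+$ for $k^-$. The space $N+S(\alpha\setminus\{k^+\})$ lies in $S_{\alpha'}$ and has dimension at least $r_\alpha-1=r_{\alpha'}$. So it equals $S_{\alpha'}$, and $S_{\alpha'}\subseteq S_\alpha$. Repeating this step gives
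$$
W=\bigcap_{\alpha\supseteq D^-}S_\alpha .
$$
All $\alpha\supseteq D^-$ have the same rank $r_0$. Apply Lemma 4.1 with $N+S(D^-)$ and $K\setminus D$ in place of $N$ and $K$. It gives $R\subseteq K\setminus D$ such that $D^-\cup P_R\subseteq X$ and $r_0=\dim W+|K\setminus(D\cup R)|$. For arbitrary $\alpha\in\mathcal P(K)$ we obtain
$$
r_\alpha=r_0+|\alpha\cap D^+|=\dim W+|\alpha\setminus(D^-\cup P_R)|\ge\dim W+|\alpha\setminus X| .
$$
Thus equality holds in (2). ∎

By (1), an S-multiplier is supported on constraints whose gradients are orthogonal to every critical direction. Under BRC, all M-multipliers share this property.

**Theorem 4.1.** *Assume BRC$(K)$, and let $\Lambda_\alpha\neq\emptyset$ for all $\alpha\in\mathcal P(K)$. Then, for every $y\in\Lambda(K)$ and every $d\in\mathcal C$,*
$$
y_i\,a_i^\top d=0\qquad(i\in\mathcal A). \tag{3}
$$
*Moreover, there is a branch $\beta$ with $d\in\mathcal C_\beta$ and $y\in\Lambda_{\beta\cap P_K}$.*

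*Proof.* Let $I$ be the common value of the sets $I_\alpha$, and take $N=S(I\cup\mathcal E)$. Then $S_\alpha=S(J_\alpha)$, and Lemma 2.1 gives
$$
\nabla f(\bar x)\in W=\Big(\bigcup_{\alpha\in\mathcal P(K)}\mathcal C_\alpha\Big)^{\perp}\subseteq\mathcal C^\perp . \tag{4}
$$
Let $y\in\Lambda_\alpha$. Since $y$ is supported in $J_\alpha$, the equation $\nabla_x\ell(\bar x,y)=0$ shows that $\sum_{i\in\alpha\setminus X}y_ia_i\in W$. By Lemma 4.2, $y$ vanishes on $\alpha\setminus X$. So $a_i\in W$ whenever $y_i\ne0$, and (3) follows from (4).

Now take any branch whose critical cone contains $d$. For each label $i\in P_K\cap\operatorname{supp}y$ that it misses, exchange the partner of $i$ for $i$. This gives a branch $\beta\supseteq P_K\cap\operatorname{supp}y$, because $y$ has at most one nonzero entry in each pair. Hence $y\in\Lambda_{\beta\cap P_K}$, and $d\in\mathcal C_\beta$ by (3). ∎

## 5 Second-order necessary conditions of (MPSC)

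**Definition 5.1.** The *strong second-order necessary condition for M-multipliers* (M-SSONC) holds at $\bar x$ if M-multipliers exist and
$$
Q_y(d)\ge0\qquad\text{for every M-multiplier }y\text{ and every }d\in\mathcal C .
$$

This is the strong condition of [1] with "S" replaced by "M".

**Theorem 5.1.** *Let $\bar x$ be a local minimizer of (MPSC).*

(i) *If piecewise CAC and BRC hold at $\bar x$, then M-SSONC holds at $\bar x$.*

(ii) *More generally, let $K\subseteq\mathcal I_{GH}$. Assume CAC$(K)$, BRC$(K)$, and $\Lambda_\alpha\ne\emptyset$ for all $\alpha\in\mathcal P(K)$. Then $Q_y\ge0$ on $\mathcal C$ for every $y\in\Lambda(K)$.*

*Proof.* (ii) Let $y\in\Lambda(K)$ and $d\in\mathcal C$. Take $\beta$ from Theorem 4.1 and put $\alpha=\beta\cap P_K$. By CAC$(K)$, there is a branch $\gamma\supseteq\alpha$ with $d\in\mathcal T_\gamma$. Since $y\in\Lambda_\alpha\subseteq\Lambda_\gamma$, Lemma 3.1(iii) gives $Q_y(d)\ge0$.

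(i) By Lemma 3.1(iii), every branch has a multiplier. Apply (ii) with $K=\mathcal I_{GH}$. ∎

**Remark 5.1.** (i) Take $K=\emptyset$. Then BRC$(K)$ is automatic, the multiplier assumption is S-stationarity, and CAC$(K)$ follows from MPSC-SSOCQ. So this case contains [1, Theorem 5.1].

(ii) Suppose that BRC holds and every branch has a multiplier. By Theorem 4.1, M-SSONC is then equivalent to the classical strong condition, for all multipliers, on each branch separately. Every sufficient condition from nonlinear programming, including those of [8–10], therefore carries over.

**Corollary 5.1.** *M-SSONC holds at a local minimizer $\bar x$ in each of the following cases.*

(i) *Every branch satisfies the linear independence constraint qualification (LICQ), and the branch multipliers are positive on the same inequality constraints, for instance by strict complementarity.*

(ii) *No inequality constraint is active, and MPSC-NNAMCQ holds.*

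*Proof.* In case (i), Lemma 3.1(ii) gives piecewise CAC. By Lemma 2.1(iii), $I_\beta$ does not depend on $\beta$. Hence neither does $\dim S(J_\beta)=|J_\beta|$, and BRC holds. If $\mathcal I_g=\emptyset$, then MPSC-NNAMCQ says exactly that every branch satisfies LICQ, so (ii) follows from (i). ∎

**Example 5.1.** In $\mathbb R^4$, minimize $x_1$ subject to
$$
(x_1-x_3^2)(x_1+x_2-x_4^2)=0,\qquad x_2(x_1-x_2)=0,\qquad x_3x_4=0 .
$$
All eight branches satisfy LICQ at $\bar x=0$. Their Lagrangians are $x_3^2$, $x_4^2$ or $x_4^2/2$, so $0$ is a minimizer. Corollary 5.1 applies on the nonconvex cone $\mathcal C=\{d:d_1=d_2=d_3d_4=0\}$.

There is no S-multiplier, since $\nabla f(0)\neq0$ and all constraints are biactive switching constraints. Thus the second-order theorems of [1] do not apply. MPSC-RCRCQ also fails, as the gradients of $x_1-x_3^2$, $x_2$ and $x_1-x_2$ show.

We turn to the converse. An *admissible modification* of (MPSC) at $\bar x$ replaces

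- each $c_i$ by $c_i+\sigma_ic_i^2$, with $\sigma_i\in\mathbb R$, and
- $f$ by a twice continuously differentiable function that gives the same cones $\mathcal C_\beta$, $\beta\in\mathcal P$, and still has a local minimum on $\mathcal F$ at $\bar x$.

Near $\bar x$, the first operation multiplies each $c_i$ and each $\nabla c_i$ by a positive function equal to one at $\bar x$. It therefore preserves the local feasible set, the vectors $a_i$ and the ranks of all families of gradients. Consequently, admissible modifications do not affect piecewise CAC, BRC, MPSC-RCRCQ or MPSC-SSOCQ.

**Theorem 5.2.** *Let $\bar x$ be a local minimizer satisfying piecewise CAC. Then M-SSONC holds for every admissible modification if and only if BRC holds.*

*Proof.* Sufficiency is Theorem 5.1. Suppose that BRC fails. By Lemma 3.1(iii), all sets $\Lambda_\beta$ are nonempty.

It suffices to find an admissible objective, an M-multiplier $y$ for it, a direction $d\in\mathcal C$ and a label $i$ such that $y_ia_i^\top d\ne0$. Indeed, replacing $c_i$ by $c_i+\sigma c_i^2$ keeps $y$ a multiplier and adds $2\sigma y_i(a_i^\top d)^2$ to $Q_y(d)$. A suitable $\sigma$ makes the sum negative.

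*Case 1: (a) fails.* There are branches $\beta,\gamma$ and a label $i\in I_\beta\setminus I_\gamma$. Keep $f$. Choose $y\in\Lambda_\beta$ with $y_i>0$ by Lemma 2.1(iii), and choose $d\in\mathcal C_\gamma$ with $a_i^\top d<0$.

*Case 2: (a) holds with common set $I$, and (b) fails.* Take $N=S(I\cup\mathcal E)$ and $K=\mathcal I_{GH}$ in Lemma 4.2. By Lemma 2.1(iii), $W=\mathcal C^\perp$. There are a branch $\beta$ and a nonzero vector $z$, supported in $\beta\setminus X$, such that
$$
u:=\sum_jz_ja_j\in W .
$$
Fix $i$ with $z_i\ne0$. As $a_i\notin W$, some $d\in\mathcal C$ has $a_i^\top d\neq0$.

For each branch $\gamma$, choose $y^\gamma\in\Lambda_\gamma$ positive on $I$. Since $u\in S(J_\gamma)$, we can also choose $z^\gamma$, supported in $J_\gamma$, with $\sum_jz_j^\gamma a_j=u$. We take $z^\beta=z$. For small $\varepsilon>0$, all vectors $\tilde y^\gamma=y^\gamma+\varepsilon z^\gamma$ are positive on $I$, and $\tilde y^\beta_i\ne0$. Define
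$$
\tilde f(x)=(\nabla f(\bar x)-\varepsilon u)^\top(x-\bar x)+\tau\|x-\bar x\|^2 .
$$
Then $\tilde y^\gamma$ is a multiplier for $\tilde f$ on the branch $\gamma$. By (1), the critical cone of that branch is unchanged.

For large $\tau$, each function $\tilde f+\sum_j\tilde y_j^\gamma c_j$ has zero gradient and a positive definite Hessian at $\bar x$. It is at most $\tilde f$ on $\mathcal F_\gamma$, with equality at $\bar x$. So $\bar x$ minimizes $\tilde f$ locally on every branch, and $\tilde f$ is admissible. The multiplier $\tilde y^\beta$ has the required property. ∎

If either part of BRC is dropped, it can happen that no M-multiplier works.

**Example 5.2.** In $\mathbb R^3$, let $\bar x=0$, $f=x_3$, $G=x_3-x_1+x_1^2$ and $H=x_3-x_2+x_2^2$. Any three of the gradients of $x_1,x_2,G,H$ are independent at $0$. Hence MPSC-RCRCQ holds in both problems below.

(i) Impose $x_1\ge0$, $x_2\ge0$ and $GH=0$. The origin is a local minimizer, and both branches satisfy LICQ. The branch $G=0$ has critical cone $\mathbb R_+e_2$ and Lagrangian $-x_1^2$. The branch $H=0$ has critical cone $\mathbb R_+e_1$ and Lagrangian $-x_2^2$. Part (b) of BRC holds, but neither M-multiplier works on all of $\mathcal C$.

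Now take $l$ copies in separate variables and add the objectives. For each of the $2^l$ directions equal to $e_1$ or $e_2$ in every copy, exactly one M-multiplier gives $Q_y(d)\ge0$. These multipliers are distinct, so all $2^l$ are needed.

(ii) Impose instead $GH=Gx_2=x_1H=x_1x_2=0$. The feasible set is the union of the $x_1$-axis and the $x_2$-axis, on which $f=0$. Part (a) of BRC holds trivially, and the branch ranks are $2$ and $3$. Every M-multiplier has Lagrangian $-tx_1^2-(1-t)x_2^2$ for some $t\in\mathbb R$. This is negative at one of the critical directions $e_1,e_2$.

A weak second-order condition survives without BRC. For a branch $\beta$, let
$$
V_\beta=S(\mathcal I_g\cup\mathcal E\cup\beta)^\perp,\qquad r_\beta=n-\dim V_\beta,\qquad \bar r=\max_{\beta\in\mathcal P}r_\beta .
$$
Thus $V_\beta\supseteq\widetilde{\mathcal C}$ is the critical subspace of the branch. Call $\beta$ *maximal* if $r_\beta=\bar r$. Gradient families of maximal rank also underlie the first-order notion of strong M-stationarity in [6].

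**Theorem 5.3.** *Let $\bar x$ be a local minimizer, and assume that $\mathcal I_g\cup\mathcal E\cup\beta$ has constant rank for every maximal branch $\beta$. Let $y$ be a multiplier of a maximal branch. Then, for every branch $\gamma$, the restriction of $Q_y$ to $V_\gamma$ has at most $\bar r-r_\gamma$ negative eigenvalues. In particular, $Q_y\ge0$ on $V_\gamma$ for every maximal $\gamma$.*

*If a single branch satisfies LICQ, then the rank assumption holds and such a $y$ exists.*

*Proof.* Take $R$ and $U$ from Lemma 4.1, with $N=S(\mathcal I_g\cup\mathcal E)$ and $K=\mathcal I_{GH}$. For maximal $\gamma$, the set $Z(\mathcal I_g\cup\mathcal E\cup\gamma)$ is feasible near $\bar x$ and has tangent cone $V_\gamma$. Hence $\nabla f(\bar x)\in V_\gamma^\perp=S_\gamma$. It follows that $\nabla f(\bar x)\in U$.

Let $y\in\Lambda_\beta$ with $\beta$ maximal. Then $\sum_{i\in\beta\setminus P_R}y_ia_i\in U$, so $y$ vanishes on $\beta\setminus P_R$. Given a maximal $\gamma$, form the branch
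$$
\gamma'=(\beta\cap P_R)\cup(\gamma\setminus P_R).
$$
Then $y\in\Lambda_{\gamma'}$, and Lemma 4.1 gives $S_{\gamma'}=U+S(\gamma\setminus P_R)=S_\gamma$. So $\gamma'$ is maximal. Lemma 2.2, applied to $\ell(\cdot,y)$ on $Z(\mathcal I_g\cup\mathcal E\cup\gamma')$, gives $Q_y\ge0$ on $V_{\gamma'}=V_\gamma$.

For arbitrary $\gamma$, choose a maximal branch $\hat\gamma$ sharing as many labels with $\gamma$ as possible. Suppose that some $i\in\gamma$ has $a_i\notin S_{\hat\gamma}$. Exchanging its partner in $\hat\gamma$ for $i$ does not lower the rank and adds a shared label, a contradiction. Hence $S_\gamma\subseteq S_{\hat\gamma}$. So $V_{\hat\gamma}$ is a subspace of $V_\gamma$ of codimension $\bar r-r_\gamma$ on which $Q_y\geq0$.

Finally, all branches have the same number of active constraints. If one satisfies LICQ, then the maximal branches are exactly those satisfying LICQ. They have constant rank and possess multipliers. ∎

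The bound is sharp. In the sum of $q$ copies of Example 5.2(ii), every M-multiplier has $q$ negative eigenvalues on some $V_\gamma$ with $\bar r-r_\gamma=q$.

## 6 Exact penalty and second-order conditions for MPSC

Piecewise CAC cannot be replaced by MPSC-SSOCQ in Theorem 5.1(i).

**Example 6.1.** Minimize $x_3$ subject to
$$
(\min\{x_3,0\})^3=0,\qquad(x_3-x_1x_2)(x_3+x_1x_2)=0 .
$$
The feasible set is $\{x:x_3=|x_1x_2|\}$, so $0$ is a minimizer. The arcs $t\mapsto(td_1,td_2,t^2|d_1d_2|)$ verify MPSC-SSOCQ. Both branches have rank one, so BRC holds. Every M-multiplier gives $Q_y(d)=\pm2d_1d_2$, which is indefinite on $\widetilde{\mathcal C}=\{d:d_3=0\}$.

Exact penalization excludes this behaviour. As in [1], let
$$
\theta(x)=\Big(\sum_i\max\{g_i(x),0\}^2+\sum_jh_j(x)^2+\sum_k\min\{G_k(x)^2,H_k(x)^2\}\Big)^{1/2}.
$$

**Theorem 6.1.** *Let $\bar x\in\mathcal F$ be an unconstrained local minimizer of $f+\kappa\theta$ for some $\kappa>0$. Assume CAC$(\emptyset)$, which holds in particular under MPSC-SSOCQ. Then every branch has a multiplier, and there is $\mathcal P_0\subseteq\mathcal P$ such that*
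$$
\mathcal C=\bigcup_{\beta\in\mathcal P_0}\mathcal C_\beta,\qquad Q_y\ge0\text{ on }\mathcal C_\beta\quad\text{for all }\beta\in\mathcal P_0,\ y\in\Lambda_\beta .
$$
*In particular, some M-multiplier satisfies $Q_y\ge0$ on $\widetilde{\mathcal C}$.*

*Proof.* The point $\bar x$ is a local minimizer of (MPSC). By Lemmas 3.1(iii) and 2.1(iii), every branch satisfies $\Lambda_\beta\ne\emptyset$, $\mathcal T_\beta\subseteq\mathcal C_\beta$ and $\widetilde{\mathcal C}\subseteq\mathcal C_\beta$. Let $\mathcal P_0$ consist of the branches $\beta$ for which $\mathcal T_\beta$ has nonempty interior in $\operatorname{span}\mathcal C_\beta$.

*Step 1: for each $d\in\mathcal C_\beta$, some $y\in\Lambda_\beta$ has $Q_y(d)\ge0$.* This is the usual duality argument; compare [6]. Consider the linear program of minimizing $\nabla f(\bar x)^\top w+d^\top\nabla^2f(\bar x)d$ over $w$ subject to
$$
a_i^\top w+d^\top\nabla^2c_i(\bar x)d\ \begin{cases}\le0,& i\in\mathcal I_g,\ a_i^\top d=0,\\ =0,& i\in\mathcal E\cup\beta .\end{cases}
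$$
By Lemma 2.1(iii), its dual is $\max\{Q_y(d):y\in\Lambda_\beta\}$, which is feasible. If the primal is infeasible, the dual is unbounded and we are done.

Otherwise, every feasible $w$ satisfies $\theta(\bar x+td+\tfrac12t^2w)=o(t^2)$ as $t\downarrow0$. Since $\nabla f(\bar x)^\top d=0$, minimality of $f+\kappa\theta$ shows that the primal objective at $w$ is nonnegative. Strong duality proves the claim.

*Step 2: the inequality for $\beta\in\mathcal P_0$.* Let $y,y'\in\Lambda_\beta$. The function $\ell(\cdot,y)-\ell(\cdot,y')$ vanishes on $Z(J_\beta)$ and has zero gradient at $\bar x$. Lemma 2.2, applied with both signs, gives $Q_y=Q_{y'}$ on $\mathcal T_\beta$. Quadratic forms that agree on a nonempty open set coincide, so $Q_y=Q_{y'}$ on $\operatorname{span}\mathcal C_\beta$. Step 1 now gives $Q_y\ge0$ on $\mathcal C_\beta$.

*Step 3: the covering.* Suppose that the open set $O=\mathbb R^n\setminus\bigcup_{\beta\in\mathcal P_0}\mathcal C_\beta$ meets $\mathcal C$. Among the cones $\mathcal C_\beta$ that meet $O$, choose one of largest dimension. By convexity, $\mathcal C_\beta\cap O$ contains a nonempty set $B$ that is open in $\operatorname{span}\mathcal C_\beta$.

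By CAC$(\emptyset)$, the finitely many closed sets $\mathcal T_\gamma$ cover $B$. So one of them contains a nonempty relatively open part of $B$. For this $\gamma$, the cone $\mathcal C_\gamma$ meets $O$, and its span contains that of $\mathcal C_\beta$. By the choice of $\beta$, the two spans are equal. Hence $\gamma\in\mathcal P_0$, which contradicts $\mathcal C_\gamma\cap O\neq\emptyset$.

Since $0\in\mathcal C$, the set $\mathcal P_0$ is nonempty, and the last assertion follows. ∎

Under a local error bound, [6] and [7, Theorem 3.1] provide one M-multiplier for each critical direction. Without active inequalities, one multiplier for each branch is enough.

**Corollary 6.1.** *Let $\bar x$ be a local minimizer with $\mathcal I_g=\emptyset$. Assume that $\operatorname{dist}_{\mathcal F}(x)\le\eta\,\theta(x)$ near $\bar x$ for some $\eta>0$. Then, for every branch $\beta$, there is an M-multiplier $y$ with $Q_y\ge0$ on all of $\mathcal L_\beta$.*

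*Proof.* Let $L$ be a local Lipschitz constant of $f$. Comparing $x$ with a nearest feasible point gives $f(x)+L\eta\,\theta(x)\ge f(\bar x)$ near $\bar x$, so the penalty is exact.

For $d\in\mathcal L_\beta$ we have $\theta(\bar x+td)=o(t)$, and the error bound gives $d\in T_{\mathcal F}$. Since $\mathcal I_g=\emptyset$, we have $T_{\mathcal F}=\bigcup_\gamma\mathcal T_\gamma$. Thus CAC$(\emptyset)$ holds, and Theorem 6.1 applies.

Each $\mathcal C_\gamma=\mathcal L_\gamma$ is now a subspace. The subspace $\mathcal L_\beta$ is covered by those with $\gamma\in\mathcal P_0$, so it lies in one of them. Any multiplier of that branch has the required property. ∎

## 7 Conclusion

The strong second-order necessary condition for (MPSC) does not require S-stationarity. Under piecewise CAC, it holds for all M-multipliers and all admissible modifications exactly when the balanced rank condition holds. Without that condition, Theorems 5.3 and 6.1 still give multipliers that are valid on whole subspaces or branch cones.

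We have not characterized when merely *some* M-multiplier works on the whole critical cone; Theorem 5.1(ii) gives only sufficient conditions for this. We also leave open the analogous question for complementarity constraints, where the branches carry additional sign restrictions.

## References

1. Chen, J., Liu, L., Lv, Y., Zhao, K.: Second-order necessary conditions, constraint qualifications and exact penalty for mathematical programs with switching constraints. arXiv:2407.17285 (2024)
2. Mehlitz, P.: Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. Math. Program. 181, 149–186 (2020)
3. Liang, Y.-C., Ye, J.J.: Optimality conditions and exact penalty for mathematical programs with switching constraints. J. Optim. Theory Appl. 190, 1–31 (2021)
4. Mehlitz, P.: On the linear independence constraint qualification in disjunctive programming. Optimization 69, 2241–2277 (2020)
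5. Guo, L., Lin, G.-H., Ye, J.J.: Second-order optimality conditions for mathematical programs with equilibrium constraints. J. Optim. Theory Appl. 158, 33–64 (2013)
6. Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. 24, 898–931 (2014)
7. Xiao, Z., Ye, J.J.: Optimality conditions and constraint qualifications for cardinality constrained optimization problems. arXiv:2209.08428 (2022)
8. Andreani, R., Behling, R., Haeser, G., Silva, P.J.S.: On second-order optimality conditions in nonlinear optimization. Optim. Methods Softw. 32, 22–38 (2017)
9. Ribeiro, A.A., Sachine, M.: On strong second-order optimality conditions under relaxed constant rank constraint qualification. arXiv:2204.12524 (2022)
10. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
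11. Rado, R.: A theorem on independence relations. Quart. J. Math. 13, 83–89 (1942)
12. Perfect, H.: Independence spaces and combinatorial problems. Proc. London Math. Soc. (3) 19, 17–30 (1969)
13. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press, Princeton (1956)
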